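\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[title]{appendix}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\ttau}{\tilde{\tau}}
\newcommand{\htau}{\hat{\tau}}
\newcommand{\Ball}{\mathsf{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\polylog}{\operatorname{polylog}}
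\newcommand{\STSSBM}{\mathrm{StSSBM}}

\title{The Memory Threshold for Streaming Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Community detection asks for a hidden partition of the nodes of a network, given its edges. In the streaming stochastic block model of Wu et al., $n$ nodes arrive in random order, and each arrival may update only the nodes within a fixed distance $R$. Without side information, such algorithms do no better than guessing. Wu et al.\ asked what changes when the algorithm also has a global memory. We show that the threshold is $\Theta(n)$ bits. With $o(n)$ bits, no algorithm is more accurate than local belief propagation, even if the memory is written by an oracle that knows the true labels. This follows from a decoupling principle that holds on every graph of bounded degree. With $\mu n$ bits, for any $\mu>0$, and a large enough constant radius, a streaming algorithm comes arbitrarily close to the best offline estimator run on all but a small fraction of the nodes. The critical number of bits per node is $\exp(-d^{2R+O(\log R)})$, where $d$ is the average degree. For two communities, we reach the Kesten--Stigum threshold with radius one, $\mu n$ global bits, and polylogarithmic local memory and update time.
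\end{abstract}

\section{Introduction}

Community detection is the task of recovering a hidden partition of the vertices of a network from its edges. The standard benchmark is the stochastic block model, in which each vertex has one of $k$ labels and the probability of an edge depends on the labels of its endpoints. For a static sparse graph with two symmetric communities, an estimator can beat random guessing exactly above the Kesten--Stigum (KS) threshold \cite{DKMZ11,MNS15,Mas14,MNS18}.

Many networks grow over time, and one would like to maintain the estimates with little work per new vertex. Wu, Bateni, Linhares, Gon\c{c}alves de Almeida, Montanari, Norouzi-Fard and Tardos \cite{Wu21} proposed a model for this setting. The vertices of a block model arrive in uniformly random order. Each vertex has its own memory, and an arrival may read and rewrite the memories within distance $R$. Building on results for static local algorithms \cite{KMS16,MX16}, they proved that these \emph{local streaming algorithms} do no better than guessing in the absence of side information. They also proved, for two communities, that a streaming form of belief propagation (BP) is as accurate as offline BP of the same radius.

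A real system keeps some shared state as well. Wu et al.\ therefore asked for the limits of algorithms that have a bounded global memory in addition to the local ones, and left this question open. They gave a negative answer in one case: the global state is a constant number of averages, the updates are bounded and Lipschitz, and noise is added before the decision.

Counting bits does not settle the general question. A memory of $M$ bits is rewritten $n$ times, so $Mn$ bits pass through it, and the vertices may keep everything they see. Already for constant $M$ this exceeds the entropy of the labels. In the other direction, storing the graph takes order $n\log n$ bits. Known streaming lower bounds for cuts and planted structures \cite{KKS15,KK19,GHPS26} restrict the \emph{total} memory, whereas here the local memories together can hold the whole graph. Memory-limited community detection with diverging degrees is studied in \cite{YLP14}. Local algorithms with unlimited global memory and adversarial order are studied in \cite{AEL23}.

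We answer the question for any number of communities, with or without side information. Our contributions are as follows.

\vspace{0.2cm}
\noindent\emph{Global memory reduces to a single message.}
On any graph of bounded degree, if the vertices arrive in random order and $M=o(n)$, then a rewritable memory of $M$ bits is worth no more than one string of $O(M)$ bits given to a static local algorithm; see Theorem~\ref{thm:advice}. This remains true when the memory is written by an oracle that knows the final graph and the true labels.

\vspace{0.2cm}
\noindent\emph{Sublinear memory is useless.}
In the streaming block model, no algorithm with constant radius and $o(n)$ global bits is more accurate than local BP; see Theorem~\ref{thm:lower}. Without side information, none beats random guessing. We assume nothing about the update rules, the local memories or the running time, and we use no computational conjecture.

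\vspace{0.2cm}
\noindent\emph{Any linear memory is enough.}
For all $\mu,\varepsilon>0$, an algorithm with constant radius and $\mu n$ global bits comes within $2\varepsilon$ of the best offline estimator on the first $(1-\varepsilon)n$ vertices; see Theorem~\ref{thm:upper}. It does so although the graph does not fit in its global memory. Consequently, every accuracy strictly between the local and the offline optimum requires $\Theta(n)$ global bits, at every fixed radius. The constant in front of $n$ is $\exp(-d^{2R+O(\log R)})$, where $d$ is the average degree; see Corollary~\ref{cor:threshold}.

\vspace{0.2cm}
\noindent\emph{An efficient algorithm.}
The algorithm of Theorem~\ref{thm:upper} uses large local memories and unrestricted computation. For two communities, we show that neither is needed to beat random guessing everywhere above the KS threshold; see Theorem~\ref{thm:efficient}.

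\vspace{0.2cm}
Several ingredients have precedents. Bounding dependence under a random order by counting monotone chains goes back to \cite{NO08} and is used in \cite{Wu21}. A martingale followed by a union bound is the method of \cite{BY20} for sampling against an adaptive adversary; see also \cite{ABD21}. In our setting a union bound over all histories of the memory is far too expensive, and we reduce it to a few time steps using reservoir sampling \cite{Vit85}. The algorithms borrow coded dissemination from \cite{Rab89,BLMR98}, random replication from \cite{MRWW01}, and the non-backtracking statistic from \cite{MNS18}.

\section{Streaming stochastic block model}\label{sec:model}

We use the symmetric model $\STSSBM(n,k,a,b,\alpha)$ of \cite{Wu21}. Its parameters are an integer $k\ge2$, distinct numbers $a,b\ge0$, and $\alpha\in[0,\frac{k-1}{k}]$, all fixed as $n\to\infty$. Define $k\times k$ matrices by
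\[
W(s,s')=\begin{cases}a&s=s',\\ b&s\ne s',\end{cases}
\qquad
\Pi(s,s')=\begin{cases}1-\alpha&s=s',\\ \alpha/(k-1)&s\ne s'.\end{cases}
\]
The vertices $v\in[n]$ have independent uniform labels $\tau(v)\in[k]$. Given $\tau$, each vertex has side information $\ttau(v)\sim\Pi(\tau(v),\cdot)$, and each pair $\{u,v\}$ is an edge of $G$ with probability $W(\tau(u),\tau(v))/n$, all independently. When $\alpha=(k-1)/k$ we say that there is no side information.

The vertices arrive in a uniformly random order $v(1),\dots,v(n)$, independent of $(G,\tau,\ttau)$. We write $T(u)$ for the arrival time of $u$, and $G(t)$ for the subgraph induced by $V(t)=\{v(1),\dots,v(t)\}$. The average degree is $d=(a+(k-1)b)/k$, and we set $d_+=\max(a,b)$. The KS condition is
\begin{equation}\label{eq:KS}
(a-b)^2>k\,(a+(k-1)b).
\end{equation}

\subsection{Definitions and notations}

We write $\dist$ for the distance in $G$. The ball $\Ball_r(v)$ is the subgraph of $G$ induced by $V_r(v)=\{u:\dist(u,v)\le r\}$, rooted at $v$. The corresponding ball in $G(t)$ is $\Ball_r^t(v)$. Whenever an algorithm sees a ball, it also sees the names and side information of its vertices. Constants $c,C>0$ may change from line to line and, unless stated otherwise, depend only on $k,a,b$. `With high probability' means with probability $1-o(1)$ as $n\to\infty$.

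The accuracy of an estimate $\htau\in[k]^n$ is
\[
\acc(\htau)=\max_{\pi\in\fS_k}\frac1n\sum_{v\in[n]}\ind\{\htau(v)=\pi(\tau(v))\},
\]
where $\fS_k$ is the set of permutations of $[k]$. For an algorithm $\cA$, we write $\acc(\cA)$ for the accuracy of its output and $Q_n(\cA)=\E\acc(\cA)$. We compare $Q_n(\cA)$ with two benchmarks.

The first is local. The \emph{marked tree} is a Galton--Watson tree with $\mathrm{Poisson}(d)$ offspring. Its root has a uniform label, a child of a vertex with label $s$ has label $s'$ with probability $W(s,s')/(kd)$, and side information is drawn through $\Pi$. Let $\beta_r$ be the largest probability of guessing the root label from the first $r$ generations and their side information. BP computes the posterior on a tree, so $\beta_r$ is the limiting accuracy of BP with radius $r$. The sequence is nondecreasing, and we set
\[
\beta=\lim_{r\to\infty}\beta_r .
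\]
Without side information, $\beta=1/k$.

The second benchmark is offline. Let $Q^*_{n,\varepsilon}$ be the best expected accuracy on the first $n_0=\lfloor(1-\varepsilon)n\rfloor$ vertices, normalized by $n_0$, among all estimators that see $G(n_0)$ and its side information. Set
\[
Q^*=\limsup_{\varepsilon\downarrow0}\,\liminf_{n\to\infty}Q^*_{n,\varepsilon}.
\]
Under \eqref{eq:KS} we have $Q^*>1/k$, even without side information \cite{Mas14,MNS18,AS18}.

\section{Local streaming algorithms with global memory}\label{sec:algs}

All algorithms may depend on $n$ and on the model parameters. They have free access to a random seed $\xi$, independent of the input.

\begin{definition}[$(R,M)$-algorithm]\label{def:alg}
An \emph{$(R,M)$-algorithm}, with $R\ge1$, keeps a local memory $w_v$ of unlimited size at each vertex, initially empty, and a global memory of $M$ bits. Let $Z_t\in\{0,1\}^M$ be the global memory just before the $t$-th arrival. At time $t$ the algorithm sees $t$, $\xi$, $Z_t$, the ball $\Ball^t_R(v(t))$, and the local memories in this ball. As an arbitrary function of these, it rewrites the local memories in the ball and chooses $Z_{t+1}$. Its final estimate at $v$ is a function of $(v,w_v,Z_{n+1},\xi)$.
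\end{definition}

We round $M$ down when it is not an integer. The algorithms with summary statistics of \cite{Wu21} are $(R,o(n))$-algorithms whenever each of their variables is stored with $o(n)$ bits. Our lower bounds hold for a larger class.

\begin{definition}[Oracle algorithm]
An \emph{$(R,M)$-oracle algorithm} is defined in the same way, except that $Z_t\in\{0,1\}^M$ is an arbitrary function of $(G,\tau,\ttau,\xi,v(1),\dots,v(t-1))$, for $1\le t\le n+1$.
\end{definition}

The oracle knows everything except the order of the future arrivals. This exception is essential: if it knew $v(t)$, then $\lceil\log_2k\rceil$ bits would give perfect accuracy.

\begin{definition}[Local algorithm with advice]
An \emph{$r$-local algorithm with $B$ bits of advice} is a family $(\cA'_\zeta)_{\zeta\in\{0,1\}^B}$ of estimators. The estimate $\cA'_\zeta(v)$ is a function of $\Ball_r(v)$, of $\zeta$, and of a random seed common to all vertices.
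\end{definition}

Our first result does not involve the block model. The graph and the labels are arbitrary, and only the arrival order and the seeds are random.

\begin{theorem}\label{thm:advice}
For all $k,R,\Delta$ and $\eta>0$ there exist $r$ and $C$ such that the following holds for all $n$ and $M$. For every $(R,M)$-oracle algorithm $\cA$ there is an $r$-local algorithm $\cA'$ with $CM$ bits of advice such that, for every graph on $[n]$ with maximum degree at most $\Delta$ and all $\tau,\ttau\in[k]^n$,
\[
\E\acc(\cA)\le\E\max_\zeta\acc(\cA'_\zeta)+\eta+C\sqrt{\frac{M+1}{n}} .
\]
\end{theorem}

The estimate at a typical vertex depends on only a few of the strings $Z_t$, but different vertices see different strings, and the oracle knows who has seen what. The main step, Lemma~\ref{lem:decouple}, shows that it cannot exploit this knowledge. The accuracy barely changes if we keep the sequence $(Z_t)$ and draw a fresh arrival order. After that, all vertices might as well see the same few strings.

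\section{Streaming with sublinear global memory}\label{sec:lower}

In the block model, the accuracy of a static local algorithm is exponentially concentrated once vertices of high degree are set aside. Short advice therefore cannot improve it. This leads to the following bound.

\begin{theorem}\label{thm:lower}
Consider $\STSSBM(n,k,a,b,\alpha)$.
\begin{enumerate}
\item For every $R\ge1$ and $\eta>0$ there exists $\mu>0$ such that every $(R,\mu n)$-oracle algorithm satisfies
\[
\limsup_{n\to\infty}Q_n(\cA)\le\beta+\eta .
\]
\item If $d>1$, then for $\eta=\exp(-d^{2R})$ one can take $\mu=\exp(-CR^3d^{2R})$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:BP}
For fixed $R$ and $M=o(n)$, every $(R,M)$-algorithm satisfies $\limsup_nQ_n(\cA)\le\beta$. Without side information, $Q_n(\cA)\to1/k$. Conversely, for each $r\ge 1$, a $(2r,0)$-algorithm based on BP satisfies $\liminf_nQ_n(\cA)\ge\beta_r$.
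\end{corollary}

\begin{remark}
For $k=2$, the algorithm \textsc{StreamBP} with radius $R$ is asymptotically at least as accurate as offline BP with radius $R$ \cite[Theorem 3]{Wu21}. By Corollary~\ref{cor:BP}, as $R\to\infty$ it is optimal among all algorithms with constant radius and sublinear global memory.
\end{remark}

\section{Streaming with linear global memory}\label{sec:upper}

We now show that Theorem~\ref{thm:lower} is tight, and that a linear memory closes the whole gap between the two benchmarks.

\begin{theorem}\label{thm:upper}
Consider $\STSSBM(n,k,a,b,\alpha)$ with $d>1$, and let $\varepsilon>0$ satisfy $(1-\varepsilon)d>1$. There is an $(R,\mu n)$-algorithm with
\[
\liminf_{n\to\infty}\big(Q_n(\cA)-Q^*_{n,\varepsilon}\big)\ge-2\varepsilon
\]
in each of the following cases:
\begin{enumerate}
\item $R=1$, and $\mu$ is a large enough constant depending on $k,a,b,\varepsilon$;
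\item $R$ is large enough depending on $k,a,b,\varepsilon$, and $\mu=\exp(-c\,d^{2R}/R)$.
\end{enumerate}
\end{theorem}

Let $M_n(R,q)$ be the least $M$ for which some $(R,M)$-algorithm has $Q_n(\cA)\ge q$.

\begin{corollary}\label{cor:threshold}
Suppose that $d>1$ and $\beta<q<Q^*$. Then $M_n(R,q)=\Theta(n)$ for every fixed $R\ge1$. Moreover, for all large enough $R$,
\[
\exp\big(-CR^3d^{2R}\big)\le\liminf_{n\to\infty}\frac{M_n(R,q)}{n}\le\limsup_{n\to\infty}\frac{M_n(R,q)}{n}\le\exp\big(-c\,d^{2R}/R\big).
\]
\end{corollary}

The range of $q$ is nonempty, for example, whenever \eqref{eq:KS} holds and there is no side information.

Algorithm~\ref{alg:main} outlines the construction for part 2 of Theorem~\ref{thm:upper}. The global memory displays a changing packet of about $\mu n/4$ bits, and vertices pass on every packet they have. The packets are symbols of a Reed--Solomon code for the graph, so any $L=O(\mu^{-1}\log n)$ distinct symbols determine it. A typical vertex receives only a bounded number of symbols. However, an arrival adjacent to two well-informed vertices learns what both know. Repeating this doubling about $\log_2\log n$ times leaves $n^{0.9}$ vertices that know the whole recorded graph. They compute the offline estimate, which is then sent back through the global memory.

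\begin{algorithm}[ht]
\caption{Coded gossip, with $\delta=1/R$ and epochs of $\lceil n^{1/5}\rceil$ arrivals}\label{alg:main}
\begin{algorithmic}[1]
\State \textit{At every arrival:} give each vertex of the ball all packets held in the ball, and the packet on display.
\State \textit{Record:} cut the first $(1-\varepsilon/2)n$ arrivals into blocks $X_1,\dots,X_L$, and display each block once it is complete.
\State \textit{Broadcast, until time $(1-3\delta)n$:} in each epoch, display a new code symbol of $(X_1,\dots,X_L)$.
\State \textit{Merge, until time $(1-2\delta)n$:} display nothing. A vertex with $L$ symbols computes the offline estimate $Y$.
\State \textit{Deliver, until time $n$:} in each epoch, display a new code symbol of $Y$.
\State \textit{Output:} a vertex of a small component uses that component. Any other vertex decodes $Y$ if it can.
\end{algorithmic}
\end{algorithm}

\subsection{Bounded local memory and update time}

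The next result shows that the threshold at linear memory is not an artifact of unlimited local resources. Operations are counted with random access to the global memory.

\begin{theorem}\label{thm:efficient}
Let $k=2$, assume \eqref{eq:KS}, and suppose there is no side information. For every $\mu\in(0,1]$ there is an $(R,\mu n)$-algorithm, using $\polylog n$ bits per vertex and $\polylog n$ operations per arrival, such that:
\begin{enumerate}
\item for $R=1$, we have $\liminf_nQ_n(\cA)\ge\frac12+c\mu$;
\item for $R$ large enough depending on $a,b,\mu$, we have $\liminf_nQ_n(\cA)\ge\frac12+c$.
\end{enumerate}
\end{theorem}

For $k=2$, no estimator beats random guessing when \eqref{eq:KS} fails \cite{MNS15}. So, for any fixed radius and no side information, accuracy bounded away from $1/2$ is possible if and only if \eqref{eq:KS} holds and $M=\Omega(n)$. In that case it is achieved efficiently. We do not claim that the efficient algorithm has optimal accuracy, and we leave open the powers of $R$ in Corollary~\ref{cor:threshold}.

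\begin{appendices}

\section{Definitions and technical lemmas}

Give each vertex of the marked tree an independent \emph{time}, uniform in $(0,1]$. The following is the standard local convergence theorem for inhomogeneous random graphs with finitely many types; see \cite[Chapter 3]{Hof24}.

\begin{lemma}\label{lem:local}
Fix $r$ and a partition of $(0,1]$ into finitely many intervals. Mark each vertex $u$ of $G$ with $\tau(u)$, $\ttau(u)$ and the interval containing $T(u)/n$. Then the empirical distribution of the isomorphism classes of the marked balls $\Ball_r(v)$, $v\in[n]$, converges in probability, in total variation, to the law of the first $r$ generations of the marked tree.
\end{lemma}

By a Chernoff bound, $G$ has maximum degree at most $\log n$ with high probability. Let $\cH_t$ be the $\sigma$-field generated by $\xi$, by $v(1),\dots,v(t)$, by their labels and side information, and by $G(t)$. Given $\cH_t$, the later arrivals have independent uniform labels, and their sets of neighbors in $V(t)$ are independent.

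\begin{lemma}\label{lem:hit}
Let $S\subseteq V(t)$ be $\cH_t$-measurable. Given $\cH_t$, the probability that none of the arrivals at $w$ prescribed later times has a neighbor in $S$ is at most $\exp(-cw|S|/n)$.
\end{lemma}

\begin{proof}
At least $|S|/k$ vertices of $S$ share a label. With probability at least $1/k$, an arrival has a label that joins it to each of them with probability $d_+/n$. It therefore has a neighbor in $S$ with probability at least $k^{-1}(1-e^{-d_+|S|/(kn)})\ge c|S|/n$.
\end{proof}

Fix $R$ and $\varepsilon\in(0,1)$, and let $n_0=\lfloor(1-\varepsilon)n\rfloor$. Call $v\in V(n_0)$ \emph{small} if its component in $G(n_0)$ has at most $R$ vertices, and \emph{large} otherwise. For small $v$, consider the probability measure on labelings $\sigma$ of its component proportional to
\begin{equation}\label{eq:component}
\prod_{\text{edges }\{x,y\}}W(\sigma_x,\sigma_y)\prod_{x}\Pi(\sigma_x,\ttau(x)),
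\end{equation}
and let $p_v$ be its marginal at $v$. Without side information, $p_v$ is uniform.

\begin{lemma}\label{lem:small}
An $(R,0)$-algorithm can let every vertex of $V(n_0)$ learn whether it is small and, if so, its component. Moreover, for any estimator $\cB$ that sees only $G(n_0)$ and its side information, and any $\pi\in\fS_k$,
\[
\sum_{v\text{ small}}\ind\{\cB(v)=\pi(\tau(v))\}=\sum_{v\text{ small}}p_v\big(\pi^{-1}(\cB(v))\big)+o_P(n).
\]
\end{lemma}

\begin{proof}
Suppose that the arrival at time $t\le n_0$ creates or changes the component of $v$, which had at most $R$ vertices before. Then $v$ belongs to $\Ball^t_R(v(t))$. This ball has at most $R$ vertices if and only if the new component does, and in that case they coincide. This proves the first claim.

For the second, let $e_v$ be the difference of the two summands if $v$ is small, and $0$ otherwise. Let $u,v$ lie in distinct small components, whose union is $S$. Condition on $G(n_0)$, its side information, and the labels in $V(n_0)\setminus S$. The law of the labels in $S$ is then the product of the two measures \eqref{eq:component}, reweighted by $\prod(1-W(\sigma_x,\sigma_y)/n)$, where the product is over the non-edges of $G(n_0)$ that meet $S$.

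With high probability each label occurs $n_0/k\pm n^{2/3}$ times in $V(n_0)\setminus S$. On this event the weight equals $(1+o(1))\exp(-|S|dn_0/n)$, uniformly over the labelings of $S$. Hence the conditional mean of $e_ue_v$ is $o(1)$. At most $Rn$ pairs lie in a common small component, so $\E(\sum_ve_v)^2=o(n^2)$.
\end{proof}

\section{Analysis of algorithms with sublinear global memory}

\subsection{An auxiliary algorithm}

Let $\cA$ be an $(R,M)$-oracle algorithm. Fix integers $m\ge1$ and $1\le K\le n$, and set $r=(2m+1)R$.

The \emph{truncated run at $v$} starts from empty local memories. It performs only the updates of $\cA$ triggered by the arrivals of vertices in $V_{r-R}(v)$, and then computes the estimate at $v$. The contents of the global memory are treated as given inputs. The result is a function of
\[
\xi,\qquad\Ball_r(v),\qquad\big(T(u),Z_{T(u)}\big)_{u\in V_r(v)},\qquad Z_{n+1}.
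\]

We define an $r$-local algorithm $\cA'$ with $(K+1)M$ bits of advice. Its seed consists of $\xi$ and a uniformly random sequence $(t_1,\dots,t_K)$ of distinct elements of $[n]$. Its advice is $\zeta=(\zeta_1,\dots,\zeta_{K+1})$, with $\zeta_i\in\{0,1\}^M$. If $|V_r(v)|>K$, it outputs $1$ at $v$. Otherwise it lists $V_r(v)$ in increasing order of names and performs the truncated run at $v$. It pretends that the $i$-th vertex of the list arrived at time $t_i$ and saw $\zeta_i$, and that the final global memory is $\zeta_{K+1}$.

A \emph{chain} at $v$ is a sequence $u_1,\dots,u_j$ with $T(u_1)>\dots>T(u_j)$ and $\dist(u_{i-1},u_i)\le2R$ for $1\le i\le j$, where $u_0=v$. Let $\cC(v)$ be the set of vertices that occur in chains at $v$. Let $\cE_v$ be the event that $\cC(v)\not\subseteq V_{r-R}(v)$. We need two lemmas, whose proofs come at the end of this appendix. The first is a quantitative form of \cite[Theorem 1]{Wu21}.

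\begin{lemma}\label{lem:chain}
Outside $\cE_v$, the truncated run at $v$ gives the same estimate as $\cA$. On a fixed graph of maximum degree at most $\Delta$, where $\Delta\ge2$, we have $\P(\cE_v)\le\Delta^{(2R+1)m}/m!$. In the block model,
\[
\P(\cE_v)\le\frac{\Lambda^m}{m!}+o(1),\qquad\text{where}\quad\Lambda=(4R+2)\sum_{\ell=0}^{2R}d^\ell .
\]
\end{lemma}

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $(S_i)$ be nonempty subsets of $[n]$, each of size at most $K$, such that every vertex lies in at most $K$ of them. For an arrival order $T$ and $z=(z_1,\dots,z_{n+1})\in(\{0,1\}^M)^{n+1}$, let
\[
F(T,z)=\sum_if_i\Big(\big(T(u),z_{T(u)}\big)_{u\in S_i},\,z_{n+1}\Big),
\]
where each $f_i$ takes values in $[0,1]$. Let $\bar F(z)$ be the average of $F(\cdot,z)$ over all orders. If $T$ is uniform and each $Z_t$ is a function of $v(1),\dots,v(t-1)$, then
\[
\E\big|F(T,Z)-\bar F(Z)\big|\le10\,K^{3/2}\sqrt{n(M+1)} .
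\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:advice}}

Fix any graph on $[n]$ and any $\tau,\ttau$. Let $\Gamma\subseteq[n]$ be such that the sets $V_r(v)$, $v\in\Gamma$, have size at most $K$, and every vertex lies in at most $K$ of them. Define
\[
X_{\zeta,\pi}=\sum_{v\in\Gamma}\ind\{\cA'_\zeta(v)=\pi(\tau(v))\}.
\]
We claim that
\begin{equation}\label{eq:reduction}
n\,\E\acc(\cA)\le\E\max_{\zeta,\pi}X_{\zeta,\pi}+(n-|\Gamma|)+\sum_v\P(\cE_v)+10\,k!\,K^{3/2}\sqrt{n(M+1)} .
\end{equation}

Condition on $\xi$. Let $F_\pi(T,z)$ be the number of $v\in\Gamma$ whose truncated run, with order $T$ and global memories $z$, returns $\pi(\tau(v))$. It has the form required by Lemma~\ref{lem:decouple}, with $S_v=V_r(v)$. By Lemma~\ref{lem:chain},
\[
n\acc(\cA)\le\max_\pi\bar F_\pi(Z)+\sum_\pi\big|F_\pi(T,Z)-\bar F_\pi(Z)\big|+(n-|\Gamma|)+\sum_v\ind\{\cE_v\}.
\]
Lemma~\ref{lem:decouple} bounds the mean of the second term. For the first, note that under a uniform order the arrival times of $V_r(v)$, listed by name, have the law of $(t_1,\dots,t_{|V_r(v)|})$. By linearity of expectation, for every $z$,
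\[
\bar F_\pi(z)=\E_{t_1,\dots,t_K}\,X_{(z_{t_1},\dots,z_{t_K},z_{n+1}),\,\pi}\le\E_{t_1,\dots,t_K}\max_{\zeta,\pi'}X_{\zeta,\pi'} .
\]
This proves \eqref{eq:reduction}.

For the theorem we may assume $\Delta\ge2$. Choose $m$ with $\Delta^{(2R+1)m}/m!\le\eta$, and apply \eqref{eq:reduction} with $K=\Delta^{r+1}$ and $\Gamma=[n]$. The case $n<K$ is covered by increasing $C$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Generate $G$ from independent uniform variables $\omega_e\in[0,1]$, one for each pair $e=\{u,v\}$, by including $e$ when $\omega_e\le W(\tau(u),\tau(v))/n$. Let $G^+\supseteq G$ consist of the pairs with $\omega_e\le d_+/n$, and let $V_r^+(v)$ be the set of vertices within distance $r$ of $v$ in $G^+$. Call $v$ \emph{good} if all vertices of $V^+_r(v)$ have degree at most $\Delta$ in $G^+$.

If $v$ is not good, then $G^+$ contains a path of length at most $r$ from $v$ to a vertex with at least $\Delta$ further edges. Hence
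\[
\P(v\text{ is not good})\le\sum_{j=0}^rd_+^{\,j}\;\P\big(\mathrm{Bin}(n,d_+/n)\ge\Delta\big)\le(1+d_+)^re^{2d_+-\Delta}\le e^{-r}
\]
for a suitable integer $\Delta$ with $2\le\Delta\le Cr$. Let $\Gamma$ be the set of good vertices, and let $K=\Delta^{r+1}$. If $v$ is good and $u\in V_r^+(v)$, then $u$ and $v$ are joined in $G^+$ by a path of length at most $r$ whose vertices all have degree at most $\Delta$. So the sets $V_r^+(v)$, $v\in\Gamma$, have size at most $K$, and each vertex lies in at most $K$ of them. Therefore \eqref{eq:reduction} applies conditionally on $(\omega,\tau,\ttau)$. It remains to bound $\E\max X_{\zeta,\pi}$. We do so for a fixed value of the seed of $\cA'$.

\emph{Mean.} The estimate $\pi^{-1}(\cA'_\zeta(v))$ is a function of $\Ball_r(v)$. The model is invariant under renaming vertices. Thus, given the isomorphism class of the ball with its side information, the names in the ball are independent of $\tau(v)$. Lemma~\ref{lem:local} now gives $\E X_{\zeta,\pi}\le n(\beta_r+o(1))$, uniformly in $\zeta$, $\pi$, the seed and the algorithm.

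\emph{Concentration.} The variable $X=X_{\zeta,\pi}$ is a function of the independent variables $(\tau(u),\ttau(u))$ and $\omega_e$. Changing $(\tau(u),\ttau(u))$ leaves $G^+$ unchanged, and affects only the good $v$ with $u\in V_r^+(v)$. It thus changes $X$ by at most $K$. Changing $\omega_e$ affects the term of $v$ only if, before or after the change, $v$ is good and $e$ meets $V_r^+(v)$. It thus changes $X$ by at most $4K$. Moreover, $X$ is constant in $\omega_e$ on $(d_+/n,1]$.

The Doob martingale of $X$ therefore has increments bounded by $4K$. Its conditional variances add up to at most
\[
nK^2+\binom n2\frac{d_+}{n}(4K)^2\le(1+8d_+)\,nK^2 .
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E e^{\lambda(X-\E X)}\le\exp(\lambda^2(1+8d_+)nK^2)$ for $0<\lambda\le1/(4K)$. There are $N=k!\,2^{(K+1)M}$ pairs $(\zeta,\pi)$. If $\log N\le n$, take $\lambda=\sqrt{(\log N)/n}\,/(4K)$ to obtain
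\[
\E\max_{\zeta,\pi}\big(X_{\zeta,\pi}-\E X_{\zeta,\pi}\big)\le\frac{\log N}{\lambda}+\lambda(1+8d_+)nK^2\le CK\sqrt{n\log N}.
\]
If $\log N>n$, the final bound holds because $0\le X\le n$.

\emph{Conclusion.} Let $M\le\mu n$. Combining these estimates with \eqref{eq:reduction} and Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:master}
\limsup_{n\to\infty}Q_n(\cA)\le\beta+e^{-r}+\frac{\Lambda^m}{m!}+CK^{3/2}\sqrt\mu .
\end{equation}
Part 1 follows by taking $m$ large and then $\mu$ small.

For part 2, take $m=\lceil e^2\Lambda\rceil$, so that $\Lambda^m/m!\le(e\Lambda/m)^m\le e^{-m}$. Since $d>1$, we have $6d^{2R}\le\Lambda\le CRd^{2R}$. Hence $r\le CR^2d^{2R}$ and $\log K\le Cr\log r\le CR^3d^{2R}$. If $\mu=\exp(-C'R^3d^{2R})$ with $C'$ large, the right side of \eqref{eq:master} is at most $\beta+3e^{-m}\le\beta+\exp(-d^{2R})$. \qed

\subsection{Proof of Corollary \ref{cor:BP}}

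The upper bound follows from Theorem~\ref{thm:lower}, and every estimate has accuracy at least $1/k$. For the converse, observe that $\Ball_r^t(u)$ changes at time $t$ only if it contains $v(t)$. In that case it is contained in $\Ball^t_{2r}(v(t))$. So a $(2r,0)$-algorithm can keep the current $r$-ball of every vertex in the memory of that vertex. Running BP on the final ball gives the correct label with probability $\beta_r+o(1)$, by Lemma~\ref{lem:local}. \qed

\subsection{Proof of Lemma \ref{lem:decouple}}

Let $\cF_s=\sigma(v(1),\dots,v(s))$. For deterministic $z$, put $F_s(z)=\E[F(T,z)\mid\cF_s]$. This is a function of $v(1),\dots,v(s)$ and $z$, and $F_s(Z)$ denotes its value at $z=Z$. We must bound $\E|F_n(Z)-F_0(Z)|$.

A term $f_i$ is determined at time $n-K$ unless $S_i$ contains one of the $K$ vertices yet to arrive. Hence, for all $z$,
\begin{equation}\label{eq:last}
|F_n(z)-F_{n-K}(z)|\le K^2\le K^{3/2}\sqrt n .
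\end{equation}
The remaining increments $F_s(Z)-F_{s-1}(Z)$ need not be martingale differences, because they involve all the future values of $Z$. We write each as an average of quantities that involve only $K+1$ future values.

\emph{Step 1: sampling the future.} Let $1\le s\le n-K$, let $U$ be a $K$-element subset of $\{s+1,\dots,n\}$, and let $x\notin V(s-1)$. Assign times to the vertices of $S_i$ as follows. Those in $V(s-1)$ keep their actual times. The vertex $x$, if it belongs to $S_i$, gets time $s$. The others get distinct times chosen uniformly from $U$. Let $H_s(x;U,z)$ be the sum over $i$ of the mean of $f_i$ under this assignment. It has three properties.
\begin{enumerate}
\item[(i)] The average of $H_s(v(s);U,z)$ over all $U$ is $F_s(z)$. Indeed, a uniform injection into a uniform $K$-subset of $\{s+1,\dots,n\}$ is a uniform injection into $\{s+1,\dots,n\}$.
\item[(ii)] It depends on $z$ only through $z_1,\dots,z_s$, $(z_t)_{t\in U}$ and $z_{n+1}$.
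\item[(iii)] We have $|H_s(x;U,z)-H_s(x';U,z)|\le2K$, since only sets containing $x$ or $x'$ contribute to the difference.
\end{enumerate}
Define
\[
D_s(U,z)=H_s(v(s);U,z)-\frac1{n-s+1}\sum_{x\notin V(s-1)}H_s(x;U,z).
\]
By (i), the average of $D_s(U,z)$ over $U$ is $F_s(z)-F_{s-1}(z)$. This identity holds for every order and every $z$, so it also holds for $z=Z$.

\emph{Step 2: reusing the sample.} Give the times $1,\dots,n$ independent uniform priorities, independent of $T$. Let $U_s$ consist of the $K$ times in $\{s+1,\dots,n\}$ with the smallest priorities. Each $U_s$ is a uniform $K$-subset. For $j\ge0$ with $2^jK\le n$, let
\[
I_j=\{s\ge1:\ 2^jK\le n-s<2^{j+1}K\},\qquad\bar U_j=\bigcup_{s\in I_j}U_s .
\]
The intervals $I_j$ partition $\{1,\dots,n-K\}$, and $|I_j|\le2^jK$. We have $U_{s-1}\subseteq U_s\cup\{s\}$. For $s\in I_j$, the probability that $s\in U_{s-1}$ is $K/(n-s+1)\le2^{-j}$. Hence $\E|\bar U_j|\le2K$. By Step 1 and Jensen's inequality,
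\begin{equation}\label{eq:blocks}
\E|F_{n-K}(Z)-F_0(Z)|\le\sum_j\E\Big|\sum_{s\in I_j}D_s(U_s,Z)\Big| .
\end{equation}

\emph{Step 3: guessing the sampled values.} Fix $j$ and the priorities. Let $\zeta$ assign a string of $M$ bits to each element of $\bar U_j\cup\{n+1\}$. For $s\in I_j$, let $D_s^\zeta$ be $D_s(U_s,z)$ evaluated with $z_t=Z_t$ for $t\le s$, and with $z_t=\zeta_t$ for $t\in U_s\cup\{n+1\}$. This is well defined by (ii).

The strings $Z_1,\dots,Z_s$ are $\cF_{s-1}$-measurable, and given $\cF_{s-1}$ the vertex $v(s)$ is uniform outside $V(s-1)$. So, for each fixed $\zeta$, the variables $D_s^\zeta$ are martingale differences. By (iii), each lies in an $\cF_{s-1}$-measurable interval of length $2K$. Hoeffding's lemma gives
\[
\E\exp\Big(\lambda\sum_{s\in I_j}D_s^\zeta\Big)\le\exp\big(\lambda^2K^2|I_j|/2\big)\qquad\text{for all real }\lambda .
\]
There are $2^{M(|\bar U_j|+1)}$ choices of $\zeta$. One of them is the restriction of $Z$, and for that choice $D_s^\zeta=D_s(U_s,Z)$ for all $s\in I_j$. The maximal inequality for sub-Gaussian variables yields, conditionally on the priorities,
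\[
\E\Big|\sum_{s\in I_j}D_s(U_s,Z)\Big|\le\E\max_\zeta\Big|\sum_{s\in I_j}D_s^\zeta\Big|\le K\sqrt{2|I_j|\,\big(M(|\bar U_j|+1)+1\big)\log2}\,.
\]
Average over the priorities, using concavity of the square root and $M(2K+1)+1\le3K(M+1)$. The $j$-th term of \eqref{eq:blocks} is then at most $2.1\,K^{3/2}\sqrt{2^jK(M+1)}$. Since $2^jK\le n$, these terms add up to at most $8K^{3/2}\sqrt{n(M+1)}$. Together with \eqref{eq:last}, this proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:chain}}

Suppose $\cC(v)\subseteq V_{r-R}(v)$. We show by induction on time that the update at each $u\in\cC(v)$ has the same inputs in the true and truncated runs. Consider a local memory read by this update. If it has not been written in the true run, it is empty in both. Otherwise it was last written at the arrival of some $u'$ with $T(u')<T(u)$ and $\dist(u,u')\le2R$. Then $u'\in\cC(v)$. So the truncated run performs this update with the same result, and performs no later write to that memory before time $T(u)$. This completes the induction. The last update that writes $w_v$ is triggered within distance $R$ of $v$, hence by a vertex of $\cC(v)$. This proves the first claim.

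If $\cE_v$ occurs, take a shortest chain ending outside $V_{2Rm}(v)$. It has more than $m$ vertices. By minimality,
\begin{equation}\label{eq:separated}
\dist(u_i,u_j)>2R\qquad\text{whenever }0\le i\le j-2 .
\end{equation}
Given the graph, any $m$ distinct vertices have decreasing arrival times with probability $1/m!$. It thus suffices to count the sequences $u_1,\dots,u_m$ that satisfy \eqref{eq:separated} and $\dist(u_{i-1},u_i)\le2R$. With maximum degree $\Delta$ there are at most $\Delta^{(2R+1)m}$ of them.

In the block model, $\Ball_r(v)$ is a tree with probability $1-o(1)$. On this event, let $H_i$ be the union of the geodesics $[u_0,u_1],\dots,[u_{i-1},u_i]$, with $H_0=\{v\}$. Let $y$ be the last vertex of $[u_i,u_{i+1}]$ that lies in $H_i$. Then $H_{i+1}$ is obtained by attaching at $y$ a path of some length $\ell\in\{0,\dots,2R\}$, ending at $u_{i+1}$.

Suppose $y\in[u_j,u_{j+1}]$ with $j<i$. Then $y$ is within distance $R$ of one of $u_j,u_{j+1}$, and also of one of $u_i,u_{i+1}$. By \eqref{eq:separated}, $j\ge i-2$. So there are at most $4R+2$ choices for $y$.

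The successive choices of $(y,\ell)$ define an abstract rooted tree, and the sequence is determined by these choices and an embedding of that tree. A given tree with $h$ edges is contained in $G$ with probability $(d/n)^h$, as one sees by averaging over the labels one leaf at a time. Its expected number of embeddings rooted at $v$ is thus at most $d^h$. Summing over the choices gives $\Lambda^m$. \qed

\section{Analysis of coded gossip}

Throughout this appendix, $n_0=\lfloor(1-\varepsilon)n\rfloor$, $n_1=\lfloor(1-\varepsilon/2)n\rfloor$, $\nu=\lfloor\mu n/4\rfloor$ and $0<\delta\le\varepsilon/10$. Times such as $(1-3\delta)n$ are rounded down. Time is divided into consecutive \emph{epochs} of $\lceil n^{1/5}\rceil$ arrivals.

\subsection{Three auxiliary lemmas}

The global memory has a display register and a work register of $\nu$ bits each, and $\polylog n$ further bits. A \emph{packet} is the content of the display register, tagged with the current time. At every arrival, each vertex of the ball receives all packets held in the ball, together with the current packet. Nothing is ever deleted.

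We identify $\{0,1\}^\nu$ with the field of order $2^\nu$, and assign distinct field elements $x_e$ to the epochs $e$. The \emph{symbol} of $(X_1,\dots,X_L)$ for epoch $e$ is $\sum_{j=1}^LX_jx_e^{j-1}$. By interpolation, the symbols of any $L$ distinct epochs determine $X_1,\dots,X_L$.

\begin{lemma}[Broadcasting]\label{lem:broadcast}
Let $L\le\log^2n$. Suppose that at a prescribed time $t$, with high probability, each of the strings $X_1,\dots,X_L\in\{0,1\}^\nu$ is known to at least $n^{0.9}$ vertices. Then the algorithm can, with high probability, display the symbol of $(X_1,\dots,X_L)$ for each epoch that starts after time $t+3n^{1/5}$, throughout that epoch.
\end{lemma}

Say that an arrival $u$ \emph{reaches} $v$ by time $t$ if the packet introduced at time $T(u)$ is held by $v$ at time $t$. This depends only on the graph and the order. Given an interval $I$ of times, call $v$ \emph{$(\kappa,r)$-rich for $I$ at time $t$} if it has been reached by $\kappa$ arrivals of $I$ that belong to distinct epochs and lie within distance $r$ of $v$ in $G(t)$.

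\begin{lemma}[Gathering]\label{lem:gather}
Assume $(1-\varepsilon)d>1$. Let $\delta=1/R$, $c_1=e^{-9}/(16d)$ and $J=\lfloor c_1d^{2R}/R\rfloor$. There is a sequence $\eta_R\to0$, depending on $d$ and $\varepsilon$, such that the following holds for all large $R$. Let $\theta\in\{1-4\delta,1-\delta\}$ and $I=(\theta n,(\theta+\delta)n]$. With high probability, all but at most $\eta_Rn$ of the large vertices are $(2^J,R+2RJ)$-rich for $I$ at the end of $I$.
\end{lemma}

\begin{lemma}[Merging]\label{lem:merge}
There is $\gamma=\gamma(k,a,b)\in(0,1]$ with the following property. Fix $\kappa,r_0$, $\rho_0\in(0,1]$ and an interval $I$, and put $\chi=\log(4/(\gamma\delta\rho_0))$. Suppose that, with high probability, at least $\rho_0n$ vertices are $(\kappa,r_0)$-rich for $I$ at time $(1-3\delta)n$. Then, with high probability, by time $(1-2\delta)n$ at least $n^{0.9}$ vertices have each been reached by arrivals of $I$ from at least $\kappa(\log n)/(20\chi)$ distinct epochs.
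\end{lemma}

We first deduce the theorem, and then prove the lemmas.

\subsection{Proof of Theorem \ref{thm:upper}}

\emph{Recording.} Let $L=\lceil C_0n(\log n)/\nu\rceil$, so that $L\le5C_0(\log n)/\mu$ for large $n$. Split the first $n_1$ arrivals into $L$ consecutive groups whose sizes differ by at most one. Describe a group by listing, for each of its vertices, the name, the side information and the neighbors at arrival. By a Chernoff bound, with high probability every group brings at most $2d_+\lceil n/L\rceil$ edges. For a suitable $C_0=C_0(k,a,b)$, each description then has at most $C_0(n/L)\log n\le\nu$ bits. We pad the descriptions to strings $X_1,\dots,X_L\in\{0,1\}^\nu$.

The algorithm builds $X_j$ in the work register, and then displays it for the next $\lceil n^{0.9}\rceil$ arrivals. By time $n_1+o(n)$, each $X_j$ is known to at least $n^{0.9}$ vertices. Since $1-4\delta>1-\varepsilon/2$, Lemma~\ref{lem:broadcast} lets the algorithm display the symbols of $(X_1,\dots,X_L)$ throughout $I=((1-4\delta)n,(1-3\delta)n]$.

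\emph{Solving.} Call a vertex a \emph{solver} if it holds $L$ of these symbols from distinct epochs. A solver knows the first $n_1$ arrivals, with their edges and side information. By Lemma~\ref{lem:merge}, there are $n^{0.9}$ solvers at time $(1-2\delta)n$ with high probability, provided that the hypothesis of that lemma holds and
\begin{equation}\label{eq:enough}
\mu\kappa\ge100\,C_0\,\chi .
\end{equation}
Let $\cB$ be a deterministic estimator on $G(n_0)$ that attains $Q^*_{n,\varepsilon}$. Every solver can compute it, and its output can be written as a table of $n\lceil\log_2k\rceil$ bits indexed by name.

\emph{Part 1.} Take $R=1$ and $\delta=\varepsilon/10$. Every arrival of $I$ reaches itself, so Lemma~\ref{lem:merge} applies with $\kappa=1$, $r_0=0$ and $\rho_0=\delta/2$. Choose $\mu\ge5\lceil\log_2k\rceil$ satisfying \eqref{eq:enough}. By Lemma~\ref{lem:hit}, with high probability some arrival after time $(1-2\delta)n$ is adjacent to a solver. The table is then copied into the global memory, where it stays, and every vertex reads its estimate from it. Hence $Q_n(\cA)\ge(n_0/n)Q^*_{n,\varepsilon}-o(1)$.

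\emph{Part 2: parameters.} Take $\delta=1/R$, $\kappa=2^J$ and $\mu=2^{-J/2}$, with $J$ as in Lemma~\ref{lem:gather}. For large $R$ we have $\mu\le\exp(-c\,d^{2R}/R)$, so it suffices to treat this value of $\mu$. Let $\rho$ be the survival probability of a $\mathrm{Poisson}((1-\varepsilon)d)$ branching process. By Lemma~\ref{lem:local}, with high probability at least $((1-\varepsilon)\rho-o(1))n$ vertices are large. So, for large $R$, Lemma~\ref{lem:gather} verifies the hypothesis of Lemma~\ref{lem:merge} with $\rho_0=(1-\varepsilon)\rho/2$. Then $\chi=O(\log R)$ while $\mu\kappa=2^{J/2}$, and \eqref{eq:enough} holds for large $R$.

\emph{Part 2: naming the communities.} Small vertices will not use $\cB$, so we must make their estimates consistent with it. Let $N_\pi$ be the number of $v\in V(n_0)$ with $\cB(v)=\pi(\tau(v))$. Without side information, let $Y$ be the table of $\cB$.

With side information, define a $k\times k$ matrix by
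\[
\Phi(s,s')=\tfrac1n\,\#\{u\in V(n_0):\cB(u)=s,\ \tau(u)=s'\}.
\]
For an arrival $y$ in $(n_0,n_1]$, form the matrix whose $(s,s')$ entry is $\ind\{\ttau(y)=s'\}$ times the number of neighbors $u\in V(n_0)$ of $y$ with $\cB(u)=s$. Given $\cH_{n_0}$, these matrices are i.i.d., with bounded variance and mean $k^{-1}\Phi W\Pi$. The matrix $W$ is invertible because $a\ne b$, and $\Pi$ is invertible because $\alpha<(k-1)/k$. Hence the solvers can estimate $\Phi$ within $o_P(1)$. They can thus select $\hat\pi$ with $N_{\hat\pi}\ge\max_\pi N_\pi-o_P(n)$. Let $Y$ be the table of $\hat\pi^{-1}\circ\cB$.

\emph{Part 2: delivery.} All solvers compute the same $Y$. Cut it into $L'$ strings of $\nu$ bits, where $L'\le5\lceil\log_2k\rceil/\mu+1\le\kappa$ for large $R$. By Lemma~\ref{lem:broadcast}, the algorithm can display their symbols throughout $((1-\delta)n,n]$. By Lemma~\ref{lem:gather}, with high probability all but $\eta_Rn$ of the large vertices receive $\kappa$ distinct symbols. These vertices decode $Y$ and output their own entry. A small vertex $v$ outputs a maximizer of $p_v$. All other vertices output $1$.

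By Lemma~\ref{lem:small}, the small vertices lose only $o_P(n)$ by not using $Y$. Indeed, without side information, both their estimates and $Y$ agree with $\pi\circ\tau$ on a fraction $1/k$ of them, up to $o_P(n)$ vertices, for every $\pi$. With side information, their estimates agree with $\tau$ at $\sum_{v\text{ small}}\max_sp_v(s)+o_P(n)$ vertices, and no relabeling of $\cB$ does better by more than $o_P(n)$. In both cases
\[
n\acc(\cA)\ge\max_\pi N_\pi-\eta_Rn-o_P(n).
\]
Since $\E\max_\pi N_\pi=n_0Q^*_{n,\varepsilon}$, the theorem follows once $\eta_R\le\varepsilon$. \qed

\subsection{Proof of Corollary \ref{cor:threshold}}

Choose $\varepsilon$ with $(1-\varepsilon)d>1$ and $\liminf_nQ^*_{n,\varepsilon}-2\varepsilon>q$. Theorem~\ref{thm:upper} gives both upper bounds, since a $(1,M)$-algorithm is also an $(R,M)$-algorithm. For the lower bounds, apply Theorem~\ref{thm:lower} with $\eta<q-\beta$. Algorithms may depend on $n$, so that theorem excludes accuracy $q$ for all large $n$. \qed

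\subsection{Proof of Lemma \ref{lem:broadcast}}

During epoch $e$, the algorithm computes the symbol for epoch $e+1$ in the work register. The first time in the epoch that the ball contains a vertex knowing $X_j$, it adds $X_jx_{e+1}^{j-1}$ to the register and marks $j$ in a list of $L$ bits. At the end of the epoch it moves the sum to the display register and clears the rest. By Lemma~\ref{lem:hit}, a given $X_j$ is missed in a given complete epoch after time $t$ with probability at most $\exp(-cn^{0.1})$. A union bound finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:gather}}

We first work in the marked tree. Call a vertex \emph{old} if its time is at most $\theta$. Let slot $0$ be the second half of $(\theta,\theta+\delta]$. Divide the first half into $J$ equal slots, numbered $1,\dots,J$ from the latest to the earliest.

Consider the subtree of descendants joined to the root through vertices of time at most $1-\varepsilon$. It is a supercritical Poisson tree whose law does not depend on $R$. By the Kesten--Stigum theorem, its generations grow exponentially on the event of survival. Therefore, as $R\to\infty$,
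\begin{equation}\label{eq:growth}
\P\big(\text{it has more than $R$ vertices, but fewer than $R^2$ at depth $R-1$}\big)\to0 .
\end{equation}
Condition on its first $R-1$ generations, and let $w$ be one of its vertices at depth $R-1$. The marked trees below the different vertices $w$ are independent.

Call $w$ a \emph{relay of level $0$} if it has a child with time in slot $0$. This has probability $1-e^{-d/(2R)}\ge c/R$. Let $h=2R-2$. For $1\le j\le J$, a \emph{relay of level $j$} is an old vertex that lies $h$ generations below a relay of level $j-1$, is joined to it through old vertices, and has a child with time in slot $j$.

The old children of a vertex are independent of its children in the slots. So the relays below $w$ form a branching process with offspring $O\sim\mathrm{Bin}(N_h,p)$. Here $N_h$ is the size of generation $h$ of a $\mathrm{Poisson}(\theta d)$ process, and $p=1-e^{-d/(2RJ)}$. For large $R$ we have $p\ge d/(4RJ)$, and so
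\[
A:=\E O=p(\theta d)^h\ge\frac{(1-4/R)^{2R}}{4c_1d}\ge4 .
\]
Also $\theta d$ is bounded away from $1$, so $\E N_h^2\le C(\theta d)^{2h}$ and $\E O^2\le A+p^2\E N_h^2\le CA^2$. The number of relays of level $J$ below a relay of level $0$ has mean $A^J$, and second moment at most
\[
A^{2J}\Big(1+\frac{\Var O}{A(A-1)}\Big)\le CA^{2J}.
\]
By the Paley--Zygmund inequality, it is at least $A^J/2\ge2^J$ with probability at least $c$. Thus each $w$ independently produces $2^J$ relays of level $J$ with probability at least $c/R$. If there are at least $R^2$ choices of $w$, all of them fail with probability at most $e^{-cR}$.

Next we check that packets travel upward. Let $x'$ be a relay of level $j$ below the relay $x$ of level $j-1$. Let $y'$ and $y$ be children of $x'$ and $x$ in slots $j$ and $j-1$, respectively. The midpoint of the path from $x$ to $x'$ is joined to both $y'$ and $y$ by paths of length $R$ whose other vertices are old. So it receives all the packets of $y'$ when $y'$ arrives, and hands them to $y$, which arrives later. Finally, a child of $w$ in slot $0$ is at distance $R$ from the root. Hence, by time $\theta+\delta$, the root is reached by a child of every relay of level $J$. These children have depth $R+hJ\le R+2RJ$.

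The event just described depends on boundedly many generations and on finitely many time intervals. Lemma~\ref{lem:local} and \eqref{eq:growth} show that, with high probability, it holds at all but $\eta_Rn/2$ of the large vertices, for some $\eta_R\to0$. Two given vertices share an epoch with probability $O(n^{-4/5})$, independently of $G$, and the sizes of balls of fixed radius are tight. So only $o_P(n)$ balls of radius $R+2RJ$ contain two vertices from one epoch. This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:merge}}

Set $\gamma=\min\{1,d_+^2e^{-2d_+}/(12k^3)\}$ and $\rho_j=\gamma\delta2^{-j}\rho_{j-1}^2$ for $j\ge1$. Then
\[
2^{-j}\log\frac1{\rho_j}=\log\frac1{\rho_0}+\sum_{i=1}^j2^{-i}\Big(\log\frac1{\gamma\delta}+i\log2\Big)\le\chi .
\]
Let $j_*$ be the largest integer with $2^{j_*}\chi\le(\log n)/10$. Then $\rho_j\ge n^{-0.1}$ for $j\le j_*$, and $(\log n)/(20\chi)\le2^{j_*}\le\log n$.

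Let $t_0=\lfloor(1-3\delta)n\rfloor$ and $t_j=t_{j-1}+\lfloor\delta2^{-j}n\rfloor$, so that $t_{j_*}\le(1-2\delta)n$. Call a vertex a \emph{$j$-collector} if it is $(2^j\kappa,r_0+j)$-rich for $I$ at time $t_j$. We show by induction that, with high probability, there are at least $\rho_jn$ such vertices for every $j\le j_*$. The case $j=0$ is the hypothesis, and the case $j=j_*$ implies the lemma.

Condition on $\cH_{t_{j-1}}$. Suppose that there are at least $\rho_{j-1}n$ $(j-1)$-collectors, and that $G(t_{j-1})$ has maximum degree at most $\log n$. For each collector, fix $2^{j-1}\kappa$ arrivals that witness its richness. Say that two collectors \emph{conflict} if some epoch contains a witness of each. A collector conflicts with at most
\[
2^{j-1}\kappa\cdot\lceil n^{1/5}\rceil\cdot(\log n)^{r_0+j}=n^{1/5+o(1)}
\]
others, because $j=O(\log\log n)$.

Choose a set $S$ of at least $\rho_{j-1}n/k\ge n^{0.9}/k$ collectors with a common label. For large $n$, it contains at least $|S|^2/3$ pairs that do not conflict. An arrival in $(t_{j-1},t_j]$ adjacent to such a pair receives the packets of both, and so is a $j$-collector. As in Lemma~\ref{lem:hit}, the probability that its neighbors in $S$ are exactly one such pair is at least
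\[
\frac1k\cdot\frac{|S|^2}{3}\Big(\frac{d_+}{n}\Big)^2\Big(1-\frac{d_+}{n}\Big)^n\ge4\gamma\rho_{j-1}^2 .
\]
These events are conditionally independent for different arrivals. Their expected number is at least $4\gamma\rho_{j-1}^2\lfloor\delta2^{-j}n\rfloor\ge2\rho_jn$. By a Chernoff bound, fewer than $\rho_jn$ of them occur with probability at most $\exp(-n^{0.9}/4)$. We conclude by summing over $j\le j_*$ and adding the probability that $G$ has a vertex of degree above $\log n$. \qed

\section{Analysis of the algorithm with bounded local memory}

Choose $\varepsilon\in(0,1/2)$ with $(1-\varepsilon)(a-b)^2>2(a+b)$, and let $n_0=\lfloor(1-\varepsilon)n\rfloor$. This inequality implies $(1-\varepsilon)d>1$. Each vertex stores its arrival time, and we use these times as names. Write the labels as $\sigma_v\in\{\pm1\}$. The algorithm gives up if it meets a vertex of degree above $\log n$, which has probability $o(1)$.

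\subsection{An offline estimator}

Let $A$ be the adjacency matrix of $G(n_0)$. Let $\tilde A$ have zero diagonal and off-diagonal entries $A_{uv}-d/n$. Define $N^{(i)}_{uv}$ as the sum of $\prod_{j=1}^i\tilde A_{u_{j-1}u_j}$ over all sequences $u=u_0,\dots,u_i=v$ with $u_j\ne u_{j+2}$ for all $j$, and let $N^{(0)}=I$. Put $s=(a-b)n_0/(2n)$. The following is contained in \cite[Theorem 2.8]{MNS18}, applied to $G(n_0)$.

\begin{lemma}[\cite{MNS18}]\label{lem:MNS}
There are $\ell=O(\log n)$, a constant $C_1$, and random variables $Y_v$ such that, with $X_v=n_0s^{-\ell}N^{(\ell)}_{v1}$ and uniformly over $2\le v\le n_0$,
\[
\E[Y_v\sigma_1\sigma_v]\to1,\qquad\E Y_v^2\le C_1,\qquad X_v-Y_v\to0\text{ in probability}.
\]
\end{lemma}

Let $\phi$ be the projection onto $[-2C_1,2C_1]$. Using the seed, draw $\hat\sigma_v\in\{\pm1\}$ with conditional mean $\phi(X_v)/(2C_1)$. Since $|y-\phi(y)|\le y^2/(2C_1)$, Lemma~\ref{lem:MNS} gives
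\begin{equation}\label{eq:correlation}
\E[\hat\sigma_v\sigma_v\sigma_1]\ge\frac1{4C_1}-o(1),\qquad2\le v\le n_0 .
\end{equation}

To compute $X_v$ we use the recursion from the proof of \cite[Lemma 3.2]{MNS18}:
\[
N^{(i)}=\sum_{j=1}^i(-1)^{j-1}S_jN^{(i-j)} .
\]
For odd $j$, the matrix $S_j$ is the entrywise $j$-th power of $\tilde A$. For even $j$, it is the diagonal matrix of the row sums of that power. Each entrywise power is a linear combination of $A$, the identity and the all-ones matrix.

Let $x^{(i)}$ be the first column of $N^{(i)}$. Then $x^{(i)}_v$ is an explicit function of the degree of $v$ and of the quantities $x^{(j)}_v$, $(Ax^{(j)})_v$ and $\sum_ux_u^{(j)}$ for $j<i$. The whole computation thus consists of $O(\log n)$ multiplications by $A$, coordinatewise operations and sums. All entries are at most $n^\ell$ in absolute value, and each of the $\ell$ steps amplifies errors by a factor $n^{O(1)}$. Fixed-point numbers with $O(\log^2n)$ bits therefore give $X_v$ within $o(1)$, which preserves \eqref{eq:correlation}. We keep all the numbers that concern $v$ in a \emph{record} of $O(\log^3n)$ bits.

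\subsection{Proof of Theorem \ref{thm:efficient}}

Split the records into $O(\log^3n)$ blocks of at most $\mu n/4$ bits each. The global memory holds two blocks, a label register of $\lfloor\mu n/4\rfloor$ bits, and $\polylog n$ further bits. Let $w=\lfloor n/\log^8n\rfloor$ and $D=\lceil\log^{10}n\rceil$. By Lemma~\ref{lem:hit}, an item stored at $D$ vertices is seen within a given later window of $w$ arrivals, except with probability $\exp(-c\log^2n)$. By a union bound, with high probability this holds for all items and windows below.

\emph{Storing the graph.} For $v\le n_0$, the \emph{list} of $v$ is its set of neighbors at arrival. The global memory keeps each list for $D$ arrivals, and each of these arrivals copies it. By time $n_0+D$, every list is stored at $D$ vertices. Each edge of $G(n_0)$ occurs in exactly one list.

\emph{Computing.} After time $n_0+D$, the algorithm follows a fixed schedule of operations. Each takes one window of $w$ arrivals and is of one of four kinds.
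\begin{itemize}
\item \emph{Store a block.} Divide the window into $\lfloor w/D\rfloor$ runs of $D$ arrivals, and divide the records of the block evenly among the runs. Each arrival copies the $\polylog n$ records of its run, tagged with the index of the window.
\item \emph{Load a block.} At each arrival, inspect the memories of its neighbors. Copy the records of the block whose tag is that of its latest store, which is known from the schedule.
\item \emph{Sweep a loaded block.} Go through its records, $\polylog n$ per arrival, to initialize them, update them coordinatewise, add them to a sum, or fill the label register.
\item \emph{Scan two loaded blocks,} which may coincide. On first seeing the list of a vertex in one of the blocks, process each edge $\{u,v\}$ of the list that joins the two blocks. That is, add $x_u$ to the entry for $(Ax)_v$, and $x_v$ to the entry for $(Ax)_u$. A flag in the record, cleared before the scan, prevents a list from being processed twice.
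\end{itemize}
To multiply a vector $x$ by $A$, we load, scan and store every unordered pair of blocks. The entire computation takes $O(\log^7n)$ operations, hence $O(n/\log n)$ arrivals. Each arrival costs $\polylog n$ time, and each vertex stores $\polylog n$ bits. By time $n_0+o(n)$, the records contain all the $\hat\sigma_v$.

\emph{Part 1.} Copy $\hat\sigma_v$ for $2\le v\le\mu n/4$ into the label register, and leave it there. These vertices output $\htau(v)=\hat\sigma_v$, and the others output independent random signs. For two communities,
\begin{equation}\label{eq:binary}
\acc(\htau)=\frac12+\frac1{2n}\Big|\sum_v\htau(v)\sigma_v\Big|\ge\frac12+\frac{1}{2n}\sum_v\htau(v)\sigma_v\sigma_1 .
\end{equation}
By \eqref{eq:correlation}, $\liminf_nQ_n(\cA)\ge\frac12+\mu/(32C_1)$.

\emph{Part 2.} Split $V(n_0)$ into $\lceil5/\mu\rceil$ groups of at most $\mu n/4$ vertices. Split the last $\varepsilon n/2$ arrivals into the same number of equal periods, one for each group. In the first $o(n)$ steps of a period, load the values $\hat\sigma_v$ of its group into the label register. For the rest of the period, a vertex of the group copies its own value whenever it lies in the ball of an arrival. Balls have $\polylog n$ vertices, because $R$ is fixed.

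Suppose $v$ has at least $R^2$ vertices at distance $R-1$ in $G(n_0)$. By Lemma~\ref{lem:hit}, it fails to receive its value with probability at most $\exp(-c\varepsilon\mu R^2)+o(1)$. By \eqref{eq:growth} and Lemma~\ref{lem:local}, the expected number of large vertices that fail is therefore at most $\eta'_Rn+o(n)$, where $\eta'_R\to0$ as $R\to\infty$.

Large vertices that have received $\hat\sigma_v$ output it. All other vertices output independent random signs. Lemma~\ref{lem:small}, applied conditionally on the seed, gives $\sum_{v\text{ small}}\hat\sigma_v\sigma_v=o_P(n)$. Using \eqref{eq:correlation}, \eqref{eq:binary} and $n_0\ge n/2$, we obtain
\[
\liminf_{n\to\infty}Q_n(\cA)\ge\frac12+\frac1{16C_1}-\frac{\eta'_R}{2}.
\]
This proves part 2 for large $R$. \qed

\end{appendices}
\end{document}
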